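# A Pursuit-Evasion Exposure-Concealment Game in Which Players Know Their Own States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pursuit-evasion exposure-concealment game of Huang and Zhu, a player who pays to observe the opponent is exposed in return. Their players see nothing between observations, not even themselves. In their solution the less maneuverable player never observes, and a more maneuverable pursuer with a free sensor observes continuously. We ask what happens when each player knows his own state and can time his exposure accordingly. We assume decoupled linear dynamics, independent noises, and a solvable perfect-information Riccati equation. For positive observation prices of order $\epsilon$, the upper and lower values have the same correction of order $\sqrt\epsilon$, given by a stopping game between two private Wiener processes. Never observing costs the evader a loss of this order, however weak he is, provided the pursuer's noise enters his perfect-information control directly. Against a silent evader we solve the stopping game in closed form. Above an explicit threshold, the pursuer observes when his own deviation falls *inside* a growing ellipsoid. Below it, a pursuer with a free sensor strictly beats the perfect-information value whenever the evader's price is positive. For stationary planar single integrators with equal noise, the threshold is a maneuverability ratio of exactly $3+2\sqrt2$. In general it is the sharp constant of an anisotropic version of Davis's fourth-moment inequality, which we determine.

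## I. Introduction

Pursuit-evasion games go back to Isaacs [1], and their linear-quadratic form to Ho, Bryson and Baron [2]. The classical theory gives both players the state at all times. Active sensing, however, consumes resources and reveals the sensor. Huang and Zhu [3] modeled both effects in the Pursuit-Evasion Exposure-Concealment (PEEC) game, where either player may buy an observation and both receive it. Their Proposition 1 concludes that a less maneuverable evader should never observe, and that the pursuer should observe continuously if he can do so for free.

The players of [3] have no private information. A submarine, though, has its own navigation system. It knows whether it has drifted from where the enemy expects it to be, so it knows how much a sonar ping would give away. An observation is then a forced exchange of secrets, and the player who forces it can wait until his own secret is worth little. We ask whether concealment survives this option, and how large an advantage a player needs before permanent exposure is in his interest.

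Linear-quadratic games with costly shared measurements are studied in [4], [5], and games with one intermittently sensing player in [6], [7]. The information pattern closest to ours is that of La Gatta et al. [8]. Their agents see their own states, only the pursuer can query, and policies for a nonlinear model are learned numerically. Our setting has three distinguishing features: both players hold private information, either can force the exchange, and our guarantees are proved against all admissible controls and observation rules.

We use several ideas from elsewhere. Triggering on one's own deviation comes from event-based control [9]. Henningsson [10] and Andrén et al. [11] solved the cooperative problem for multidimensional integrators with a truncated quartic value function, sampling on *exit* from a fixed ellipsoid. We adapt their ansatz to the exterior of a moving ellipsoid, where a solution exists only above a threshold. In one dimension that threshold is equivalent to the sharp fourth-moment inequality of Davis [12]. Radial moment inequalities are studied in [13], and we claim no novelty for the isotropic constant. Stopping games with two privately observed processes appear in [14], and we use the general existence theorem of [15]. The intuition that silence is informative is that of unraveling in disclosure games [16].

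Our contributions are as follows.

1. We determine the value of the game up to $o(\sqrt\epsilon)$ for positive prices of order $\epsilon$. Certainty-equivalent controls suffice at this accuracy, and the timing problem reduces to a stopping game (Theorem 3).
2. We solve that stopping game against a silent evader in every dimension, and obtain a sharp anisotropic moment inequality (Theorem 1).
3. We show that silence is optimal in the stopping game only if the opponent's secret has zero weight (Theorem 2). Otherwise it is also strictly suboptimal in the original game at small prices (Corollary 1).
4. We find the threshold that decides whether a pursuer with a free sensor can beat continuous observation. For stationary single integrators the criterion is necessary and sufficient at every positive evader price (Theorem 4).

### A. Notation

A prime denotes transposition, except on scalar functions. We write $\|x\|_M^2=x'Mx$, $g_+=\max(g,0)$, and $\|M\|$ for the operator norm. The symbols $\wedge$ and $\vee$ denote minimum and maximum. In estimates, $c$ is a positive constant that may change from line to line.

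## II. Formulation

The pursuer $p$ and the evader $e$ have dynamics
$$dx_i=(A_ix_i+B_iu_i)\,dt+C_i\,dw_i,\qquad i\in\{p,e\},$$
where $w_p,w_e$ are independent standard Wiener processes. The initial value $x_0$ of $x=(x_p,x_e)$ is known to both. Without loss of generality $C_i$ has full column rank, so watching $x_i$ amounts to watching $w_i$. The pursuer minimizes, and the evader maximizes,
$$J=\mathbb E\Big[O_pN_p-O_eN_e+\|x(T)\|^2_{Q_T}+\int_0^T\big(\|x\|_Q^2+|u_p|^2-|u_e|^2\big)dt\Big].$$
Here $Q,Q_T\ge0$, and $N_i$ counts the observations that player $i$ buys at the price $O_i\ge0$. The control weights of [3] are absorbed into $B_i$, so $B_iB_i'$ measures maneuverability.

Each player sees his own state continuously. An observation by either player announces $x$ to both and starts a new *round*. At the start $t$ of a round, each player selects a *plan* as a measurable function of what he knows. A plan consists of a control on $[t,T]$ and a delay in $(0,\infty]$. The control is progressively measurable, and the delay is a stopping time, for the filtration generated by a fresh private random number and the player's own noise since $t$. We denote these noises by
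$$X_s=w_p(t+s)-w_p(t),\qquad Y_s=w_e(t+s)-w_e(t),$$
and the delays of the pursuer and the evader by $\tau$ and $\sigma$. The round lasts $\theta=\tau\wedge\sigma\wedge(T-t)$. A player observes, and pays, if his delay equals $\theta$.

A strategy is *admissible* if, for some constant $\Lambda$, it makes at most $\Lambda$ observations and each of its plans has expected control energy at most $\Lambda(1+|x(t)|^2)$. It is *silent* if all its delays are infinite. The upper and lower values over admissible strategies are $\overline V=\inf\sup J$ and $\underline V=\sup\inf J$.

Let $A=\operatorname{diag}(A_p,A_e)$, $C=\operatorname{diag}(C_p,C_e)$ and $S=\operatorname{diag}(B_pB_p',-B_eB_e')$. **We assume throughout** that
$$-\dot K=Q+KA+A'K-KSK,\qquad K(T)=Q_T, \tag{1}$$
has a solution on $[0,T]$. Its blocks are $K_{pp},K_{pe},K_{ep},K_{ee}$. The value under continuous observation is
$$J^*=\|x_0\|_{K(0)}^2+\int_0^T\operatorname{Tr}(KCC')\,dt.$$

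*Remark 1.* These are the decoupled dynamics of [3, Remark 1], with the same cost and exposure mechanism. The new ingredient is private knowledge of one's own state, on which the observation times may depend.

## III. Characterization of Near-Nash Strategies

We first separate the controls from the observation times. We then study the resulting stopping game and transfer the conclusions to the PEEC game.

### A. The Control Strategies

Let $\hat x$ solve $\dot{\hat x}=(A-SK)\hat x$, with $\hat x=x$ at the start of each round. Both players know $\hat x$. We call $\xi_i=x_i-\hat x_i$ the *secret* of player $i$. Parametrize the controls by
$$u_p=-B_p'(K_{pp}x_p+K_{pe}\hat x_e)+v_p,\qquad u_e=B_e'(K_{ep}\hat x_p+K_{ee}x_e)+v_e, \tag{2}$$
and put
$$F_p=A_p-B_pB_p'K_{pp},\quad F_e=A_e+B_eB_e'K_{ee},\quad H_p=-B_e'K_{ep},\quad H_e=B_p'K_{pe}.$$

**Lemma 1.** *In each round, $\xi_i$ starts from zero and satisfies $d\xi_i=(F_i\xi_i+B_iv_i)dt+C_i\,dw_i$. Moreover,*
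$$J-J^*=\mathbb E\Big[\int_0^T\big(|v_p+H_e\xi_e|^2-|v_e+H_p\xi_p|^2\big)dt+O_pN_p-O_eN_e\Big]. \tag{3}$$

*Proof.* See Appendix A.

Exchanging the players changes the sign of (3). Every consequence of (3) therefore has a *mirror image*. The weight of player $i$'s secret is the matrix
$$M_i(t)=C_i'H_i(t)'H_i(t)C_i\ge0.$$
Thus $M_p(t)\ne0$ means $B_e'K_{ep}(t)C_p\neq0$, that is, the pursuer's noise enters the evader's perfect-information control directly.

Call a plan *plain* if $v_i=0$ and the joint law of the delay and the player's noise is invariant under a sign change of the noise. The symmetry ensures that silence says nothing about the sign of the secret. Let $\mathcal C$ be the expected contribution of one round to the integral in (3), conditional on everything before the round.

**Lemma 2.** *There are constants $c,h_0>0$, depending only on the system, with the following property. If the pursuer uses a plain plan in a round starting at $t$, and $\theta\le h\le h_0$, then for every plan of the evader*
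$$\mathcal C\le\mathbb E\int_0^\theta\big(\|Y_s\|^2_{M_e(t)}-\|X_s\|^2_{M_p(t)}\big)ds+ch\,\mathbb E\theta^2 .$$

*Proof.* See Appendix B.

### B. The Observation Strategies

Lemma 2 leads to the following *round game*. Fix matrices $M_p,M_e\ge0$ and prices $\kappa_p,\kappa_e\ge0$. The players choose independently randomized stopping times, $\tau$ of $X$ and $\sigma$ of $Y$. With $\theta=\tau\wedge\sigma$, define
$$\Phi_r(\tau,\sigma)=\mathbb E\Big[\int_0^\theta\big(\|Y_s\|^2_{M_e}-\|X_s\|^2_{M_p}-r\big)ds+\kappa_p\mathbf 1_{\tau\le\sigma}-\kappa_e\mathbf 1_{\sigma\le\tau}\Big].$$

A *rule* is a randomized stopping time with values in a compact subset of $(0,\infty)$. A rule $\tau$ *secures* the rate $r$ if $\Phi_r(\tau,\sigma)\le0$ for all $\sigma$ with values in $(0,\infty]$. Likewise, a rule $\sigma$ secures $r$ if $\Phi_r(\tau,\sigma)\ge0$ for all such $\tau$. Let $\overline\rho$ be the infimum of the rates the pursuer can secure, and $\underline\rho$ the supremum of those the evader can secure.

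Write $a=\operatorname{Tr}M_e$. Against a silent evader, the pursuer's best rate is
$$\rho_\infty=\inf_{\text{rules }\tau}\frac{\kappa_p+\mathbb E\int_0^\tau(as-\|X_s\|_{M_p}^2)\,ds}{\mathbb E\tau}. \tag{4}$$

**Proposition 1.**

(i) *The rates $\underline\rho\le\overline\rho$ are finite. As functions of $(M_p,M_e)$, $\overline\rho$ is upper semicontinuous and $\underline\rho$ is lower semicontinuous.*

(ii) *The rate $\overline\rho$ is nonincreasing in $\kappa_e$ and tends to $\rho_\infty$ as $\kappa_e\to\infty$.*

(iii) *If $\kappa_p,\kappa_e>0$, then $\underline\rho=\overline\rho=:\rho$.*

*Proof.* See Appendix C.

We now solve (4). For a nonzero matrix $M\ge0$ and $\lambda\ge\|M\|^{1/2}$, set
$$P_\lambda=\lambda\,\mathrm{Id}-(\lambda^2\,\mathrm{Id}-M)^{1/2},\qquad \nu_\lambda=4\lambda+\operatorname{Tr}P_\lambda,\qquad \psi(\lambda)=2\lambda\nu_\lambda .$$
In terms of the eigenvalues $m_j$ of $M$, define
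$$\Gamma(M)=\min_\lambda\psi(\lambda)=\min_{\lambda\ge\|M\|^{1/2}}2\lambda\Big[4\lambda+\sum_j\Big(\lambda-\sqrt{\lambda^2-m_j}\Big)\Big], \tag{5}$$
and let $\Gamma(0)=0$.

**Theorem 1.** *Let $M=M_p\ne0$ and $\kappa_p>0$.*

(i) *If $a\ge\Gamma(M)$, then $\rho_\infty=4\lambda\sqrt{\kappa_p}$, where $\lambda$ is the largest root of $\psi(\lambda)=a$. If $a>\Gamma(M)$, this rate is attained by*
$$\tau^*=\inf\{s:\ \|X_s\|^2_{P_\lambda}\le\nu_\lambda s-2\sqrt{\kappa_p}\}, \tag{6}$$
*and is approached by the rules $\tau^*\wedge L$ as $L\to\infty$.*

(ii) *If $a<\Gamma(M)$, then $\rho_\infty=-\infty$.*

(iii) *$\Gamma(M)$ is the least constant such that, for all bounded randomized stopping times $\tau$,*
$$\mathbb E\int_0^\tau\|X_s\|_M^2\,ds\le\tfrac12\Gamma(M)\,\mathbb E\tau^2. \tag{7}$$

*Proof.* See Appendix D.

*Remark 2.* Suppose $M$ has $d$ eigenvalues equal to $m>0$ and the rest zero. Substituting $\lambda=\sqrt m\cosh u$ gives $\psi/m=(d+4)(1+\cosh2u)-d\sinh2u$. Minimizing over $u$ yields
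$$\Gamma(M)=\chi_d\operatorname{Tr}M,\qquad \chi_d=\frac{\sqrt{d+2}+\sqrt2}{\sqrt{d+2}-\sqrt2}. \tag{8}$$
For delays independent of $X$, the constant in (7) would be $\operatorname{Tr}M$. So $\chi_d$ is the factor by which timing increases the worth of a secret. For $d=1$, (7) is Davis's inequality $\mathbb EX_\tau^4\le(3+\sqrt6)^2\,\mathbb E\tau^2$.

The next result determines when the evader can afford to be silent.

**Theorem 2.** *Let $\kappa_p,\kappa_e>0$. Then $\rho>\rho_\infty$ if and only if $M_p\ne0$.*

*Proof.* See Appendix E.

*Remark 3.* Neither the size of $M_e$ nor the price $\kappa_e$ appears in this criterion. Under (6), a pursuer who has been quiet for a long time must hold a valuable secret. An evader who happens to be near his nominal trajectory at that moment gains from an exchange, and for late enough times the gain exceeds any fixed price.

### C. Asymptotic Properties

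Let $\rho(t)$ be the value of the round game with matrices $M_p(t),M_e(t)$. For positive prices it is continuous in $t$, by Proposition 1.

**Theorem 3.** *Fix $\kappa_p,\kappa_e>0$ and let $O_i=\epsilon\kappa_i$. As $\epsilon\to0$, both $\overline V$ and $\underline V$ equal*
$$J^*+\sqrt\epsilon\int_0^T\rho(t)\,dt+o(\sqrt\epsilon).$$
*Each player can guarantee this amount using only plain plans. The two resulting strategies form an $o(\sqrt\epsilon)$-Nash equilibrium.*

*Proof.* See Appendix F.

**Corollary 1.** *In the setting of Theorem 3, suppose that $M_p(t)\ne0$ for some $t$. There are $c_1,c_2>0$ such that, for all small $\epsilon$, the pursuer has a strategy against which every admissible evader strategy gives*
$$J\le\underline V-c_1\sqrt\epsilon+c_2\,\epsilon\,\mathbb EN_e .$$

*Proof.* See Appendix G.

Thus the guarantee of every silent strategy falls short of $\underline V$ by at least $c_1\sqrt\epsilon$, whatever controls it uses. An evader who guarantees $\underline V-o(\sqrt\epsilon)$ must make, on average, at least a constant times $\epsilon^{-1/2}$ observations against this pursuer.

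### D. Free Observation

When $O_p=0$, the pursuer can approach $J^*$ by observing very often. The constant $\Gamma$ governs whether he can do better.

**Theorem 4.** *Let $O_p=0$.*

(i) *If $\operatorname{Tr}M_e(t)<\Gamma(M_p(t))$ for some $t$, then $\overline V<J^*$ for every $O_e>0$.*

(ii) *If $\operatorname{Tr}M_e(t)>\Gamma(M_p(t))$ for all $t\in[0,T]$, then $\underline V=\overline V=J^*$ for all sufficiently small $O_e$.*

(iii) *Consider single integrators in $\mathbb R^d$, with $A_i=0$, $B_i=b_i\mathrm{Id}$, $C_i=c_i\mathrm{Id}$, $b_p>b_e>0$ and $c_p,c_e>0$. For some $k>0$, take the stationary weights*
$$\|x\|_Q^2=(b_p^2-b_e^2)k^2|x_p-x_e|^2,\qquad \|x\|^2_{Q_T}=k|x_p-x_e|^2 .$$
*For every $T>0$ and $O_e>0$, we have $\underline V=\overline V=J^*$ if*
$$\frac{b_p^2c_e^2}{b_e^2c_p^2}\ge\chi_d,$$
*and $\overline V<J^*$ otherwise.*

*Proof.* See Appendix H.

## IV. Numerical Examples

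The following numbers come from the closed forms above. The critical ratios in the physical dimensions are
$$\chi_1=5+2\sqrt6\approx9.90,\qquad \chi_2=3+2\sqrt2\approx5.83,\qquad \chi_3=\tfrac13(7+2\sqrt{10})\approx4.44 .$$
In [3], any maneuverability ratio above $1$ leads a pursuer with a free sensor to observe continuously.

Consider the round game with $M_p=\mathrm{Id}_2$, $M_e=6\,\mathrm{Id}_2$ and $\kappa_p=1$. Then $\lambda=3/(2\sqrt2)$, and (6) tells the pursuer to observe as soon as $|X_s|^2\le8s-2\sqrt2$. His rate against a silent evader is $\sqrt{18}$, compared with $\sqrt{20}$ for the best periodic schedule. If $M_e$ is lowered to $5\,\mathrm{Id}_2$, the periodic rate becomes $4$, whereas $\rho_\infty=-\infty$. The rate $\rho$ then stays finite only because the evader can observe.

Finally, consider the planar double integrators of [3, Section IV]. They have equal noise levels and control weights $R_p=\gamma R_e$ with $\gamma=0.8$. The matrix $K$ has diagonal blocks $\tilde K$ and off-diagonal blocks $-\tilde K$, where $\tilde K$ is the Riccati solution for the relative state. Hence $M_e=M_p/\gamma$. For $t<T$ close to $T$, the matrix $M_p(t)$ has one double positive eigenvalue and two zero eigenvalues. By (8), Theorem 4(i) applies whenever $3-2\sqrt2<\gamma\le1$.

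So both conclusions of [3] reverse in this example once the players know their own states. At any positive evader price, a pursuer with a free sensor should not observe continuously. At small positive prices in a fixed ratio, the evader should not stay silent.

## V. Conclusions

When players know their own states, the cost of exposure depends on the moment chosen for it. At small prices this makes the option to observe valuable to any player whose opponent has a secret of nonzero weight. It also raises the advantage needed to justify continuous observation to the constant (5).

We have not found a closed form for the two-sided rate $\rho$ or an exact saddle point at fixed positive prices. Corollary 1 counts observations against one particular pursuer strategy, and their frequency along equilibrium play remains open.

## Appendix

### A. Proof of Lemma 1

Admissibility bounds the number of rounds. By induction over rounds, the controls have finite expected energy and $\mathbb E\sup_t|x(t)|^2<\infty$. Itô's formula for $\|x\|_{K(t)}^2$, together with (1), gives
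$$J-J^*=\mathbb E\Big[\int_0^T\big(|u_p+B_p'(Kx)_p|^2-|u_e-B_e'(Kx)_e|^2\big)dt+O_pN_p-O_eN_e\Big].$$
Substituting (2) gives (3). Subtracting the equation of $\hat x_i$ from that of $x_i$ gives the equation of $\xi_i$. ∎

### B. Proof of Lemma 2

Condition on the past, and continue each player's processes beyond $\theta$ as his plan prescribes. The two players' processes are then independent. Since $v_p=0$, the process $\xi_p$ is linear in $X$, and symmetry gives $\mathbb E[\mathbf 1_{s<\tau}\xi_p]=0$. Hence $\mathbb E[\mathbf 1_{s<\theta}v_e'H_p\xi_p]=0$ for almost every $s$, and
$$\mathcal C=\mathbb E\int_0^\theta\big(|H_e\xi_e|^2-|v_e|^2-|H_p\xi_p|^2\big)ds .$$

Write $\xi_e=\xi_e^0+z$, where $\xi_e^0$ is the solution for $v_e=0$. By Cauchy–Schwarz, $\int_0^\theta|H_ez|^2\le ch^2\int_0^\theta|v_e|^2$ pathwise. Also,
$$|H_e\xi_e|^2\le(1+h)|H_e\xi_e^0|^2+(1+h^{-1})|H_ez|^2 .$$
Choose $h_0\le1$ with $c(h_0^2+h_0)\le1$. Then $-|v_e|^2$ absorbs the term in $z$, so
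$$\mathcal C\le\mathbb E\int_0^\theta\big((1+h)|H_e\xi_e^0|^2-|H_p\xi_p|^2\big)ds .$$

Let $\bar Y=\sup_{s\le\theta}|Y_s|$, and define $\bar X$ likewise. Gronwall's inequality and the Lipschitz continuity of $H_e$ give, for $s\le\theta$,
$$|H_e(t+s)\xi_e^0(t+s)-H_e(t)C_eY_s|\le ch\bar Y .$$
The same estimate holds for $\xi_p$ with $X$ in place of $Y$. Replacing the integrand by $\|Y_s\|_{M_e(t)}^2-\|X_s\|_{M_p(t)}^2$ therefore costs at most $ch\,\mathbb E[\theta(\bar X^2+\bar Y^2)]$. The Burkholder–Davis–Gundy inequality [17] in the joint filtration gives $\mathbb E(\bar X^4+\bar Y^4)\le c\,\mathbb E\theta^2$. Cauchy–Schwarz completes the proof. ∎

### C. Proof of Proposition 1

For a stopping time $\theta\le L$ of the joint filtration and any $M\ge0$,
$$\mathbb E\int_0^\theta\|X_s\|_M^2ds\le\int_0^L\mathbb E\|X_{s\wedge\theta}\|_M^2ds\le L\operatorname{Tr}M\;\mathbb E\theta. \tag{9}$$
The same holds for $Y$.

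*(i)* Playing one rule against another shows that $\underline\rho\le\overline\rho$. By (9) and $\mathbb P(\theta=L)\le\mathbb E\theta/L$,
$$\text{the constant rule }\tau=L\text{ secures }aL+\kappa_p/L. \tag{10}$$
This and its mirror image give finiteness. By (9), a pursuer's rule that secures $r$ also secures any given larger rate for all sufficiently close matrices. This gives upper semicontinuity of $\overline\rho$, and the mirror image handles $\underline\rho$.

*(ii)* Monotonicity is clear, and the choice $\sigma=\infty$ shows that $\overline\rho\ge\rho_\infty$. Given $r>\rho_\infty$, take a rule $\tau\le L$ with $\Phi_r(\tau,\infty)<0$. Put $Z=\int_0^L(\|X_s\|_{M_p}^2+|r|)ds$. For every $\sigma$,
$$\Phi_r(\tau,\sigma)-\Phi_r(\tau,\infty)\le\mathbb E[\mathbf 1_{\sigma\le\tau}(Z-\kappa_e)]\le\mathbb E(Z-\kappa_e)_+ .$$
Thus $\tau$ secures $r$ when $\kappa_e$ is large.

*(iii)* We use the following case of [15, Theorem 2.5]. Let $f\ge\ell\ge g$ be continuous adapted processes on $[0,L]$ with $\mathbb E\sup(|f|+|g|)<\infty$. Give each player a subfiltration, all filtrations satisfying the usual conditions. Then the payoff
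$$\mathbb E[f_\tau\mathbf 1_{\tau<\sigma}+g_\sigma\mathbf 1_{\sigma<\tau}+\ell_\tau\mathbf 1_{\tau=\sigma}],$$
minimized over $\tau$ and maximized over $\sigma$, has a saddle point in randomized stopping times with values in $[0,L]$.

This applies to $\Phi_r$ because $\kappa_p\ge\kappa_p-\kappa_e\ge-\kappa_e$. The truncated value is $L$-Lipschitz in $r$. By the estimate behind (10) and its mirror image, it vanishes at some $r_L$. Let $\tau_0$ be the pursuer's optimal time for $r_L$. For any $\sigma>0$,
$$\Phi_{r_L}(\tau_0,\sigma)=\Phi_{r_L}(\tau_0,\sigma\wedge L)+\kappa_e\mathbb P(\tau_0=L<\sigma)\le\kappa_e\,\mathbb E\theta/L .$$
So $\Phi_r(\tau_0,\cdot)\le0$ for $r=r_L+\kappa_e/L$. It remains to move $\tau_0$ away from zero.

By Blumenthal's law, the event $\{\tau_0=0\}$ depends only on the randomization. On this event the payoff is $\kappa_p>0$, so its probability is less than one. Conditioning on its complement gives $\tau_1>0$ with $\Phi_r(\tau_1,\cdot)\le0$.

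Fix $\tilde r>r$. We claim that $\sup_\sigma\Phi_{\tilde r}(\tau_1,\sigma)<0$. Otherwise $\Phi_{\tilde r}(\tau_1,\sigma_n)\to0$ along some sequence, which forces $\mathbb E(\tau_1\wedge\sigma_n)\to0$. Then $\mathbb P(\sigma_n<\tau_1)\to1$, and (9) gives $\Phi_{\tilde r}(\tau_1,\sigma_n)\to-\kappa_e$, a contradiction.

Replacing $\tau_1$ by $\tau_1\vee\delta$ changes $\Phi_{\tilde r}$ by at most $(\kappa_p+\kappa_e)\mathbb P(\tau_1<\delta)+c\delta$, uniformly in $\sigma$. For small $\delta$ we obtain a rule that secures $\tilde r$. Hence $\overline\rho\le r_L+\kappa_e/L$. The mirror argument gives $\underline\rho\ge r_L-\kappa_p/L$. Now let $L\to\infty$. ∎

### D. Proof of Theorem 1

In the variable $z=\lambda^2$ we have $\psi=8z+2\sum_j\big(z-\sqrt{z(z-m_j)}\big)$. This function is strictly convex, has slope $-\infty$ at $z=\|M\|$, and tends to infinity. So $\psi$ has a unique interior minimizer $\lambda_*$, satisfies $\psi'(\lambda_*)=0$, and increases on $[\lambda_*,\infty)$. Write $\Gamma=\Gamma(M)$.

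*Step 1: the lower bound.* Let $a\ge\Gamma$, let $\lambda$ be as in (i), and abbreviate $P=P_\lambda$ and $\nu=\nu_\lambda$. Then $M=2\lambda P-P^2$ and $a=2\lambda\nu$. For $\beta\ge0$, set $G_s=\|X_s\|_P^2-\nu s+\beta$. These relations give
$$\Delta_s:=as-\|X_s\|_M^2-2\lambda\beta=|PX_s|^2-2\lambda G_s. \tag{11}$$
Since $dG=-4\lambda\,ds+2X'P\,dX$, the process $G^2/4$ has drift $\Delta$.

Itô's formula remains valid for functions with a Lipschitz derivative [17, Ch. VI]. Applying it to $g_+^2/4$ gives, for bounded $\tau$,
$$\frac{\beta^2}4+\mathbb E\int_0^\tau\Delta_s\,ds=\frac14\mathbb E(G_\tau)_+^2+\mathbb E\int_0^\tau\Delta_s\mathbf 1_{G_s\le0}\,ds\ \ge0. \tag{12}$$
The inequality holds because (11) shows that $\Delta_s\ge0$ when $G_s\le0$. The choice $a=\Gamma$, $\beta=0$ proves (7). From now on let $\beta=2\sqrt{\kappa_p}$. Then (12) gives $\rho_\infty\ge4\lambda\sqrt{\kappa_p}$.

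*Step 2: attainment for $a>\Gamma$.* The time $\tau^*$ is the first zero of $G$, so $\tau^*\ge s_0:=\beta/\nu$. Let $P_*,\nu_*$ correspond to $\lambda_*$, and put $G_s^*=\|X_s\|_{P_*}^2-\nu_*(s-s_0)$.

The matrices $P_\lambda$ commute and decrease with $\lambda$. Hence $P_*\ge P$ and
$$\frac{P_*}{\nu_*}=\frac{M+P_*^2}{\Gamma}\ge\frac{M+P^2}{a}=\frac P\nu .$$
For a fixed value of $X$, the difference $G^*-G$ is affine in $s-s_0$. The two matrix inequalities make it nonnegative at both ends of the interval $[0,\|X\|_P^2/\nu]$. Therefore $G_s^*\ge G_s\ge0$ for $s_0\le s\le\tau^*$.

The process $((G^*)^2-G^2)/4$ has drift $-(a-\Gamma)(s-s_0)$. For $L\ge s_0$ it follows that
$$\tfrac12(a-\Gamma)\,\mathbb E(\tau^*\wedge L-s_0)^2\le\tfrac14\mathbb E(G_{s_0}^*)^2 .$$
Thus $\mathbb E(\tau^*)^2<\infty$, and so $\mathbb E\sup_{s\le\tau^*}|X_s|^4<\infty$. For $\tau=\tau^*\wedge L$, both sides of the identity in (12) equal $\frac14\mathbb EG_{\tau^*\wedge L}^2$. This tends to zero by dominated convergence, which proves (i) for $a>\Gamma$.

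*Step 3: the threshold.* By (4), $\rho_\infty$ is an infimum of nondecreasing affine functions of $a$. It is therefore nondecreasing and concave in $a$. Letting $a\downarrow\Gamma$ and using Step 1 proves (i) at $a=\Gamma$. Moreover, as $a\downarrow\Gamma$,
$$\frac{\rho_\infty(a)-\rho_\infty(\Gamma)}{a-\Gamma}=4\sqrt{\kappa_p}\,\frac{\lambda-\lambda_*}{\psi(\lambda)-\psi(\lambda_*)}\longrightarrow\infty .$$
If $\rho_\infty$ were finite at a point below $\Gamma$, concavity would bound these slopes. This proves (ii). In particular, for each $a<\Gamma$ some rule satisfies
$$\mathbb E\int_0^\tau(as-\|X_s\|_M^2)\,ds<0. \tag{13}$$
Hence the constant in (7) is sharp. ∎

### E. Proof of Theorem 2

*The case $M_p=0$.* If $a=0$, then (4) and (10) give $\rho=\rho_\infty=0$. If $a>0$, put $h=\sqrt{2\kappa_p/a}$. Jensen's inequality gives $r:=\rho_\infty=ah$, and $\Phi_r(h,\infty)=0$. By the strong Markov property,
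$$-\Phi_r(h,\sigma)\ge\mathbb E\Big[\mathbf 1_{\sigma<h}\Big(\kappa_p+\tfrac a2(h-\sigma)^2-r(h-\sigma)\Big)\Big]=\tfrac a2\,\mathbb E[\mathbf 1_{\sigma<h}\sigma^2]\ge0 .$$
So the rule $h$ secures $\rho_\infty$, and $\rho=\rho_\infty$.

*The case $M=M_p\ne0$.* If $a<\Gamma(M)$, then $\rho>-\infty=\rho_\infty$. So let $a\ge\Gamma(M)$, which gives $a>0$ and $r:=\rho_\infty>0$. Suppose for contradiction that $\rho=r$.

Put $\kappa=\kappa_p+\kappa_e$ and $D(\tau)=\Phi_r(\tau,\infty)$. By (12), $D\ge0$ on bounded stopping times. For $\eta>0$, take a rule $\tau$ that secures $r+\eta$. Then
$$\Phi_r(\tau,\sigma)\le\eta\,\mathbb E\tau\quad\text{for all }\sigma. \tag{14}$$
We derive incompatible bounds on $U(s)=\mathbb E(\tau-s)_+$.

*Step 1: deterring the evader forces a Gaussian tail.* Fix $s>0$. Let $\sigma=s$ on the event $E_s=\{\|Y_s\|_{M_e}^2\le as/2\}$, and $\sigma=\infty$ otherwise. By scaling, $\alpha=\mathbb P(E_s)>0$ does not depend on $s$. For $t\ge s$ we have $\mathbb E[\|Y_t\|_{M_e}^2\mid E_s]\le at-as/2$. Since $Y$ is independent of $(X,\tau)$,
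$$D(\tau)-\Phi_r(\tau,\sigma)\le\alpha\Big[D(\tau)-D(\tau\wedge s)-\frac{as}2U(s)+\kappa\,\mathbb P(\tau\ge s)\Big].$$
Using $D\ge0$, $\alpha\le1$ and (14), we obtain
$$\frac{as}2U(s)\le\kappa\,\mathbb P(\tau\ge s)+\frac\eta\alpha\mathbb E\tau. \tag{15}$$

Take $s=1$ and use $U(1)\ge\mathbb E\tau-1$. For $\eta\le a\alpha/4$ this gives $\mathbb E\tau\le c_0:=2+4\kappa/a$. Since $U'(s)=-\mathbb P(\tau\ge s)$ almost everywhere, (15) is a differential inequality. Integrating it yields
$$U(s)\le c_0e^{-as^2/(4\kappa)}+\frac{\eta c_0s}{\alpha\kappa}. \tag{16}$$

*Step 2: near-optimality against silence forces a heavier tail.* Choose a vector $z$ with $\|z\|_M^2\ge2a^2/r$, and $\delta>0$ with $\|M\|\delta^2\le r/4$. Let $\zeta=\inf\{t:|X_t-tz|\ge\delta\}$. For $t<\zeta$,
$$at-\|X_t\|_M^2-r\le at-\tfrac12t^2\|z\|_M^2+\|M\|\delta^2-r\le-r/2 .$$
With $\zeta_s=\zeta\wedge(s+1)$, it follows that
$$0\le D(\tau\vee\zeta_s)\le D(\tau)-\tfrac r2\,\mathbb E(\zeta_s-\tau)_+ .$$
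By (14), $D(\tau)\le\eta c_0$. Therefore
$$\mathbb P(\zeta\ge s+1)\le\mathbb E(\zeta_s-s)_+\le U(s)+\mathbb E(\zeta_s-\tau)_+\le U(s)+2\eta c_0/r .$$

The left side does not depend on $\eta$. Inserting (16) and letting $\eta\to0$ gives
$$\mathbb P(\zeta\ge s+1)\le c_0e^{-as^2/(4\kappa)}\quad\text{for all }s>0 .$$
On the other hand, the Cameron–Martin formula, symmetry and the Brownian small-ball estimate give
$$\mathbb P(\zeta\ge s)\ge e^{-|z|^2s/2}\,\mathbb P\Big(\sup_{t\le s}|X_t|<\delta\Big)\ge c^{-1}e^{-cs}.$$
These bounds contradict each other for large $s$. ∎

### F. Proof of Theorem 3

We show that, for all $\kappa_p,\kappa_e\ge0$, plain plans achieve
$$\limsup_{\epsilon\to0}\frac{\overline V-J^*}{\sqrt\epsilon}\le\int_0^T\overline\rho(t)\,dt. \tag{17}$$
The theorem follows from (17), its mirror image and Proposition 1(iii).

Let $r(\cdot)$ be continuous with $r(t)>\overline\rho(t)$ for all $t$. For each $t$, choose a rule that secures a rate below $r(t)$. By (9), it secures $r(\tilde t)$ for the matrices at every $\tilde t$ near $t$. Compactness gives a Borel assignment $t\mapsto\tau^t$, using finitely many rules, such that $\tau^t$ secures $r(t)$. Let $L$ bound these rules. We make each rule symmetric by applying it to $\pm X$ with a private fair sign. This does not change $\Phi_r$.

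Put $h=L\sqrt\epsilon$. The pursuer always uses $v_p=0$. In a round starting at $t\le T-h$, his delay is $\sqrt\epsilon$ times the rule $\tau^t$ applied to the Wiener process $\epsilon^{-1/4}X_{\sqrt\epsilon s}$. In later rounds his delay is infinite. The delays are bounded below, so this strategy is admissible.

Fix any admissible evader strategy. Brownian scaling multiplies the integral in Lemma 2 by $\epsilon$, which is also the scale of the prices. Hence a round starting at $t\le T-h$ contributes to (3), conditionally on the past and including prices, at most
$$\big(\sqrt\epsilon\,r(t)+ch^2\big)\,\mathbb E\theta .$$
By Lemma 2 and (9), a later round contributes at most $ch\,\mathbb E\theta$. The later rounds have total length at most $h$. Summing over rounds with starting times $t_j$ and lengths $\theta_j$ gives
$$J-J^*\le\sqrt\epsilon\;\mathbb E\sum_{t_j\le T-h}r(t_j)\theta_j+ch^2 .$$
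The sum is a Riemann sum of mesh at most $h$. It converges to $\int_0^Tr$ uniformly over outcomes and evader strategies. Finally, $\overline\rho$ is bounded and upper semicontinuous, so it is a decreasing limit of such functions $r$. This proves (17). ∎

### G. Proof of Corollary 1

Let $M_p(t_0)\ne0$. By Theorem 2 and Proposition 1(ii), some price $\tilde\kappa>\kappa_e$ has $\rho(t_0;\tilde\kappa)<\rho(t_0;\kappa_e)$. Continuity in $t$ and monotonicity in the price give
$$2c_1:=\int_0^T\big(\rho(t;\kappa_e)-\rho(t;\tilde\kappa)\big)dt>0 .$$
Let the pursuer use his strategy from Theorem 3 for the evader price $\epsilon\tilde\kappa$. The true cost exceeds the cost at that price by exactly $\epsilon(\tilde\kappa-\kappa_e)\mathbb EN_e$. Applying Theorem 3 at both prices gives the claim with $c_2=\tilde\kappa-\kappa_e$. ∎

### H. Proof of Theorem 4

Plain plans with constant delay $h$ guarantee $J\le J^*+chT$, by Lemma 2 and (9). Hence $\overline V\le J^*$ in all cases.

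*(i)* With $\kappa_p=0$, (10) gives $\overline\rho(t)\le0$ for all $t$. At the time specified in the hypothesis, (13) gives $\rho_\infty<0$. By Proposition 1(i) and (ii), there is a price $\kappa_e$ for which $\overline\rho<0$ on a neighborhood of that time. By (17), $\overline V<J^*$ at the evader price $\epsilon\kappa_e$ for all small $\epsilon$. Since $\overline V$ is nonincreasing in $O_e$, the same holds for every $O_e>0$.

*(ii)* As the best constant in (7), $\Gamma$ is monotone, homogeneous and subadditive. It is therefore Lipschitz continuous. So $\operatorname{Tr}M_e(t)-\Gamma(M_p(t))\ge4\delta$ on $[0,T]$ for some $\delta>0$.

Let the evader use plain plans with constant delay $h\le h_0$, where $ch\le\delta$ for the constant of Lemma 2. Then $\theta$ is a randomized stopping time of $X$, independent of $Y$. By the mirror image of Lemma 2 and by (7), each round contributes at least
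$$\delta\,\mathbb E\theta^2-O_e\,\mathbb P(\theta=h).$$
This is nonnegative when $O_e\le\delta h^2$. Thus $\underline V\ge J^*$.

*(iii)* Here $K\equiv Q_T$. Consequently $F_p=-b_p^2k\,\mathrm{Id}$, $F_e=b_e^2k\,\mathrm{Id}$, $M_p=m\,\mathrm{Id}$ with $m=(b_ekc_p)^2$, and $a=d(b_pkc_e)^2$. By (8), the stated inequality is $a\ge\Gamma(M_p)$. If it fails, (i) applies.

Suppose it holds, and let the evader be silent with $v_e=0$. In each round, $\xi_e$ is centered and independent of the pursuer's plan. Since $F_e\ge0$, we have $\mathbb E|H_e\xi_e|^2\ge as$ at age $s$. With $Z=\xi_p/c_p$, it follows that
$$\mathcal C\ge\mathbb E\int_0^\theta\big(|v_p|^2+as-m|Z|^2\big)ds,\qquad dZ=\Big(-b_p^2kZ+\frac{b_p}{c_p}v_p\Big)ds+dX. \tag{18}$$

Take $\lambda$ with $\psi(\lambda)=a$, write $P_\lambda=\mu\,\mathrm{Id}$, and put $G=\mu|Z|^2-\nu_\lambda s$. As in (11),
$$as-m|Z|^2=\mu^2|Z|^2-2\lambda G .$$
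Define $f\ge0$ by $f(0)=0$ and $f'(g)=\min(g_+/2,\ kc_p^2/\mu)$, and set $f''=0$ at the two kinks of $f'$. Let $y=\mu f'(G)/c_p^2\in[0,k]$. Completing the square in $v_p$ bounds the drift of $f(G)$ by $|v_p|^2+R$, where
$$R=b_p^2c_p^2\,y(y-2k)|Z|^2-4\lambda f'(G)+2\mu^2f''(G)|Z|^2 .$$
We check that $R\le as-m|Z|^2$ in each of three cases.

- If $y=0$, then $G\le0$ and $R=0\le\mu^2|Z|^2-2\lambda G$.
- If $0<y<k$, the first term of $R$ is nonpositive and the others sum to $\mu^2|Z|^2-2\lambda G$.
- If $y=k$, then $R\le-(b_pkc_p)^2|Z|^2\le-m|Z|^2$, because $b_p>b_e$.

The stochastic integral in Itô's formula is a martingale, since $f'$ is bounded and $Z$ is square integrable. By (18), $\mathcal C\ge\mathbb Ef(G_\theta)\ge0$ in every round. Hence $\underline V\ge J^*$. ∎
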